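\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hmarginratio=1:1,vmarginratio=1:1,textheight=22cm,textwidth=15.5cm]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\tRC}{\widetilde{RC}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{\textsc{Densities and tails of the limit laws of skew-symmetric Hankel and Reverse Circulant matrices}}
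\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bose and Mukherjee showed that the skew-symmetric Hankel and Reverse Circulant random matrices have Limiting Spectral Distributions (LSDs) different from those of their symmetric counterparts. We prove that both LSDs are absolutely continuous. Away from the origin, the Reverse Circulant law has a H\"older continuous density. The Hankel law has a density bounded by $2/|x|$. Each law has tails $\exp(-(1+o(1))x^2/K^2)$, where $K$ is given by a variational formula. For i.i.d.\ input with mean zero and variance one, the spectral norm divided by $\sqrt{n\log n}$ converges in probability to the same $K$.

We also consider the two new laws that Bose and Mukherjee obtained by changing signs in symmetric matrices. The modified Toeplitz law is absolutely continuous, and the modified Symmetric Circulant law has no atoms.
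\end{abstract}

\section{Introduction}
The \emph{Empirical Spectral Distribution} (ESD) of an $n\times n$ Hermitian matrix puts mass $1/n$ at each eigenvalue. By the ESD of a real skew-symmetric matrix $A_n$ we mean that of $iA_n$, which is symmetric about $0$. If the ESDs of $n^{-1/2}A_n$ converge weakly, almost surely, to a non-random law, that law is the \emph{Limiting Spectral Distribution} (LSD) and is written $\cL_A$.

A \emph{patterned matrix} has the form $((x_{L(s,t)}))_{1\le s,t\le n}$, where $\{x_a\}$ is a real \emph{input sequence} and $L$ is a \emph{link function}. The Hankel matrix $H_n$ and the Reverse Circulant $RC_n$ have links $s+t$ and $(s+t)\bmod n$. The Toeplitz matrix $T_n$ and the Symmetric Circulant $SC_n$ have links $|s-t|$ and $\min(|s-t|,n-|s-t|)$. The input variables are independent with mean $0$ and variance $1$; the precise assumptions are in Section~\ref{sec:prelim}.

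The two circulant LSDs are explicit: $\cL_{SC}$ is Gaussian and $\cL_{RC}$ has density $|x|e^{-x^2}$ (see \citet{BS}). \citet{BDJ} proved that $\cL_T$ and $\cL_H$ exist, and \citet{SV11} proved that $\cL_T$ has a bounded density. For sub-Gaussian input the norms of $T_n$ and $H_n$ are of order $\sqrt{n\log n}$ \citep{Meckes}. \citet{SV13} found the exact constant for $T_n$, assuming a bounded moment of order greater than two, and \citet{Onatski} treated rectangular matrices.

\citet{BM} studied the skew-symmetric versions of these matrices. They showed that
\[
\tH_n=((\sgn(t-s)\,x_{s+t})),\qquad \tRC_n=((\sgn(t-s)\,x_{(s+t)\bmod n}))
\]
have universal LSDs with sub-Gaussian moments, and they distinguished these from $\cL_H$ and $\cL_{RC}$ through the sixth moment. We know of no later work that describes the two laws further.

In this article we first represent $\cL_{\tRC}$ by a Gaussian matrix whose entries decay like the inverse of the distance to the diagonal. We then prove our main result: $\cL_{\tRC}$ is absolutely continuous, and away from the origin its density is H\"older continuous of every order below $1/14$ (Theorem~\ref{thm:rc}). The argument of \citet{SV11} uses the fact that each Fourier coefficient of the input multiplies a positive matrix of rank one. Here it multiplies an indefinite matrix with singular values of order $1,1/2,1/3,\dots$, so even the trace norm diverges. We replace spectral averaging by an off-diagonal estimate for the resolvent that improves from one scale to the next. The law $\cL_{\tH}$ is also absolutely continuous, with density at most $2/|x|$, for a simpler reason (Theorem~\ref{thm:h}).

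Next we determine the logarithmic tail asymptotics of both laws and the first order of both spectral norms, in terms of a variational constant (Theorem~\ref{thm:tail}). As a consequence, the $2k$-th moments are smaller than in the symmetric case by a factor exponential in $k$. The last section deals with the modified Toeplitz and Symmetric Circulant laws of \citet{BM}. The first is absolutely continuous and the second has no atoms.

\section{Preliminaries}\label{sec:prelim}
As in \citet{BM}, the input variables are independent, have mean $0$ and variance $1$, and satisfy one of the following.

\medskip
\noindent{\bf (A1).} They are uniformly bounded.

\noindent{\bf (A2).} They are identically distributed.

\noindent{\bf (A3).} For each $k$, their $k$-th absolute moments are uniformly bounded.
\medskip

\noindent We use Theorem 4.4 of \citet{BM}: under any of these assumptions $\cL_{\tH}$ and $\cL_{\tRC}$ exist and do not depend on the input distribution. Hence \emph{we take the input to be standard Gaussian unless we say otherwise}.

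The operator norm is written $\|X\|$. For a random matrix $X$ with $d$ columns, put
\[
\|X\|_q=\big(d^{-1}\E\tr (X^*X)^{q/2}\big)^{1/q},\qquad 1\le q<\infty,
\]
and put $\tau(X)=d^{-1}\E\tr X$ if $X$ is square. These norms increase with $q$ and satisfy H\"older's inequality. By the Hoffman--Wielandt inequality, two Hermitian sequences with $\|X_n-X_n'\|_2\to0$ have the same weak limits of expected ESDs.

We quote the non-commutative Khintchine inequality \citep{LP,Pisier}. The second bound follows from the first with $q=\max(2,\log d)$.

\begin{lemma}\label{lem:nck}
Let $X=\sum_a\gamma_aA_a$, where the $A_a$ are deterministic $d\times d$ matrices, $d\ge2$, and the $\gamma_a$ are independent standard Gaussians or independent uniform signs. Put $\sigma^2=\max(\|\E XX^*\|,\|\E X^*X\|)$. Then, with an absolute constant $C$,
\[
\|X\|_q\le C\sigma\sqrt q\quad(q\ge2),\qquad \E\|X\|\le C\sigma\sqrt{\log d}.
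\]
\end{lemma}

If the entries within each row, and within each column, are independent, then $\sigma^2$ is the largest row or column sum of variances. In particular $\sigma\le1$ for $n^{-1/2}\tH_n$ and $n^{-1/2}\tRC_n$. Their expected moments therefore converge to the moments of the LSDs. We write $\beta_k(\cL)$ for the $k$-th moment of a law $\cL$.

\section{A common framework in Fourier coordinates}\label{sec:fourier}
Following the treatment of Toeplitz matrices by \citet{SV11,SV13}, we pass to the Fourier basis. Put $\kappa(d)=2/(\pi d)$ for odd $d$ and $\kappa(d)=0$ for even $d$. The partial Fourier sums
\[
\sigma_r(y)=-i\sum_{|d|\le r}\kappa(d)e^{i\pi dy}
\]
converge to $\sgn y$ in $L^2[-1,1]$. Passing to Riemann sums, we get
\begin{equation}\label{eq:riemann}
\lim_{r\to\infty}\lim_{n\to\infty}\frac1n\sum_{|d|<n}|\sgn d-\sigma_r(d/n)|^2=0.
\end{equation}

For a bounded function $\phi$ on $[0,1]^2$, which we call a \emph{mask}, let
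\[
X_n(\phi)=n^{-1/2}((\phi(s/n,t/n)\,x_{(s+t)\bmod n})).
\]
For $m,j\in\Z/n\Z$ define
\[
\xi_m=n^{-1/2}\sum_{a=0}^{n-1}x_ae^{-2\pi ima/n},\qquad f_j=n^{-1/2}\big(e^{i\pi(2j-1)s/n}\big)_{1\le s\le n}.
\]
The $f_j$ form an orthonormal basis, $\bar f_j=f_{1-j}$ and $\bar\xi_m=\xi_{-m}$. For $0<m<n/2$ the $\xi_m$ are independent standard complex Gaussians, with density $\pi^{-1}e^{-|w|^2}$. Call $\phi$ \emph{trigonometric} if it is a finite sum $\sum_{u,v}c_{uv}e^{i\pi((2u-1)x+(2v-1)y)}$ over integers $u,v$. For such a mask, Fourier inversion gives
\begin{equation}\label{eq:trig}
X_n(\phi)=\sum_{m\in\Z/n\Z}\xi_m\sum_{u,v}c_{uv}\,f_{m+u}f_{m+v}^T.
\end{equation}

Let $g_m$, for odd $m$, be independent standard complex Gaussians, and let $g_m=0$ for even $m$. Our model is
\begin{equation}\label{eq:model}
Z_N=((\kappa(j-l)\,g_{j+l}))_{1\le j,l\le N},\qquad Y_N=\begin{pmatrix}0&Z_N\\Z_N^*&0\end{pmatrix}.
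\end{equation}

\begin{lemma}\label{lem:model}
Let $n=2N$ and take $g_{2m+1}=\xi_m$ for $0<m<N$. There is a deterministic unitary matrix $U$ such that $\|n^{-1/2}\tRC_n-iUY_NU^*\|_2\to0$. Consequently the expected ESD of $Y_N$ converges to $\cL_{\tRC}$.
\end{lemma}
\begin{proof}
Let $Z^{(r)}$ and $Y^{(r)}$ be obtained from \eqref{eq:model} by deleting the entries with $|j-l|>r$. The mask $\phi_r(x,y)=\sigma_r(y-x)$ has coefficients $c_{uv}=i\kappa(u-v)$ for $u+v=1$, $|u-v|\le r$, and no others. So \eqref{eq:trig}, with $-N<m\le N$, is a sum of terms $i\kappa(j-l)\xi_mf_jf_l^T$ with $j+l=2m+1$.

Let $F=(f_1,\dots,f_N)$ and $U=(F,\bar F)$. The terms with $1\le j,l\le N$ add up to $iFZ^{(r)}F^T$. Those with $-N<j,l\le0$ add up to its complex conjugate. Since $Z^{(r)}$ is skew-symmetric, the two sums together equal $iUY^{(r)}U^*$. There remain $O(r^2)$ terms, each with $\|\cdot\|_2=O(n^{-1/2})$. Finally, $\|Y_N-Y^{(r)}\|_2^2\le\sum_{|d|>r}\kappa(d)^2$, and \eqref{eq:riemann} controls $\|n^{-1/2}\tRC_n-X_n(\phi_r)\|_2$. Let $n\to\infty$ and then $r\to\infty$.
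\end{proof}

We next exclude atoms. The passage from a lower bound on determinants to a logarithmic modulus of continuity is the idea of \citet{CS}.

\begin{lemma}\label{lem:det}
Let $N$ be even, and let $D$ be a Hermitian random matrix of order $2N$, independent of $Y_N$, with $\|D\|_2\le2$. For $\lambda\in\R$ and $0<\eta<1$, the expected ESD of $Y_N+D$ gives mass at most $C(1+|\lambda|)/\log(1/\eta)$ to $(\lambda-\eta,\lambda+\eta)$.
\end{lemma}
\begin{proof}
Condition on $D$. Each $j\in\{1,\dots,N\}$ labels two coordinates of $Y_N$. Let $\Delta_k$ be the principal minor of $Y_N+D-\lambda$ on the coordinates with $j\ge k$, and put $\Delta_{N+1}=1$.

Let $k<N$ be odd. In $\Delta_k$, the variable $t=\re g_{2k+1}$ occurs in exactly four entries, one in each row and each column labelled $k$ or $k+1$. Hence $\Delta_k$ is a quartic polynomial in $t$ whose leading coefficient has modulus $(2/\pi)^4|\Delta_{k+2}|$. Since $t$ has a bounded density, $\inf_{w\in\C}\E\log|t-w|>-\infty$. Factorising the polynomial and using downward induction on $k$, we find that $\Delta_k\ne0$ almost surely and
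\[
\E\log|\Delta_k|\ge\E\log|\Delta_{k+2}|-C.
\]
Thus $\E\log|\Delta_1|\ge-CN$. The expected ESD $\nu$ therefore satisfies
\[
\int\log^-|x-\lambda|\,d\nu(x)\le C+\int\log^+|x-\lambda|\,d\nu(x)\le C+|\lambda|+\|Y_N+D\|_2.
\]
Since $\|Y_N\|_2\le1$, Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:atoms}
The laws $\cL_{\tRC}$ and $\cL_{\tH}$ have no atoms.
\end{lemma}
\begin{proof}
For $\cL_{\tRC}$, apply Lemmas~\ref{lem:model} and~\ref{lem:det} with $D=0$. For $\cL_{\tH}$ we use the familiar splitting into periodic and antiperiodic parts (see, e.g., \citet{BV}). The sequences $x_a^\pm=(x_a\pm x_{a+n})/\sqrt2$, $1\le a\le n$, are independent and standard Gaussian. The matrix $\sqrt2\,\tH_n$ is the sum of the skew-symmetric Reverse Circulant built from $x^+$ and a skew-symmetric matrix $B_n$ with off-diagonal entries $\pm x_a^-$. Apply the two lemmas with $D=-in^{-1/2}U^*B_nU$.
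\end{proof}

\section{Densities of the two laws}
\subsection{LSD of $n^{-1/2}\tRC_n$}

\begin{theorem}\label{thm:rc}
Under (A1), (A2) or (A3), the LSD of $n^{-1/2}\tRC_n$ is absolutely continuous. For every $\lambda_0>0$ and $0<\gamma<1/14$, its density is bounded and H\"older continuous of order $\gamma$ on $\{|x|\ge\lambda_0\}$.
\end{theorem}

Write $\mu=\cL_{\tRC}$ and $S(z)=\int(x-z)^{-1}d\mu(x)$. For $\lambda\in\R$ and $0<\eta\le1$ put
\[
M(\eta)=\max\Big(1,\sup_{y\ge\eta}\im S(\lambda+iy)\Big),\qquad\Theta(\eta)=\eta M(\eta)\in[\eta,1].
\]
Trivially $|S'(\lambda+i\eta)|\le\eta^{-2}\Theta(\eta)$. The theorem follows from a small gain in the power of $\Theta$.

\begin{lemma}\label{lem:key}
For each $0<\gamma<1/14$ there is a constant $C$ such that, for all $z=\lambda+i\eta$ with $0<\eta\le1$,
\[
|zS'(z)|\le C\eta^{-2}\,\Theta(\eta)^{1+\gamma}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rc}]
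Since $y\im S(\lambda+iy)$ is non-decreasing in $y$, the function $\Theta$ is non-decreasing. By Lemma~\ref{lem:atoms}, the distribution function of $\mu$ is uniformly continuous, so $\omega(y):=\sup_\lambda y\im S(\lambda+iy)\to0$ as $y\to0$. Separating the cases $y\le\sqrt\eta$ and $y>\sqrt\eta$ gives $\Theta(\eta)\le\max(\sqrt\eta,\omega(\sqrt\eta))$. Hence $\Theta(\eta)\to0$ uniformly in $\lambda$.

Let $|\lambda|\ge\lambda_0$. Integrating Lemma~\ref{lem:key} over heights in $[\eta/2,\eta]$ yields
\begin{equation}\label{eq:iterate}
M(\eta/2)\le M(\eta)\big(1+C_1\Theta(\eta)^\gamma\big),\qquad C_1=C_1(\gamma,\lambda_0).
\end{equation}
Choose $\eta_0$, independent of $\lambda$, with $C_1\Theta(\eta_0)^\gamma\le1/2$. Then \eqref{eq:iterate} gives $\Theta(\eta/2)\le\frac34\Theta(\eta)$ for $\eta\le\eta_0$, and so $\Theta(2^{-k}\eta_0)\le(3/4)^k$. Using \eqref{eq:iterate} again,
\[
\sup_\eta M(\eta)\le\eta_0^{-1}\prod_{k\ge0}\big(1+C_1(3/4)^{k\gamma}\big)<\infty.
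\]
Lemma~\ref{lem:key} now gives $|S'(\lambda+i\eta)|\le C\eta^{\gamma-1}$ for $|\lambda|\ge\lambda_0$. Hence $S(\lambda+i\eta)$ converges uniformly there as $\eta\downarrow0$. Integration along three sides of a square with base $[\lambda,\lambda']$ shows that the limit is $\gamma$-H\"older. By Stieltjes inversion, $\mu$ has the density $\pi^{-1}\im S(\lambda+i0)$ on $\R\setminus\{0\}$. Finally $\mu(\{0\})=0$ by Lemma~\ref{lem:atoms}.
\end{proof}

To prove Lemma~\ref{lem:key} we trade a change of $z$ for a dilation of the random variables. This device is due to \citet{Klopp} and \citet{HK} in the theory of random Schr\"odinger operators. Dilating $L$ Gaussian variables costs a factor $\sqrt L$, so we must show that the resolvent has range $L\ll\eta^{-2}$. The decay of $\kappa$ alone gives range $\eta^{-2}$, which just fails. The gain comes from Step 2 below: a long jump contributes only if the spectrum near both of its ends is close to $\lambda$, and the two ends are independent.

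\begin{proof}[Proof of Lemma~\ref{lem:key}]
Define $p>2$ by $1+\gamma=15/(7p)$, and let $p_1=(2+p)/2$. Set
\[
\ve=\Theta(\eta)^{1/(7p)},\qquad\theta_0=(\eta/\ve)^2,\qquad\ell=\lceil\ve^6/\eta^2\rceil,\qquad\delta=\eta/\ve^5,\qquad\zeta=\lambda+i\delta.
\]
We must show that $|zS'(z)|\le C\ve^{15}/\eta^2$. Note that $\eta^{1/14}\le\ve\le1$. Hence $\theta_0\le1$ and $\ve^3/\eta\le\sqrt\ell\le2\ve^3/\eta$.

These parameters stay fixed while $N\to\infty$. We write $a\lesssim b$ if $a\le Cb$ for all large $N$, where $C$ depends only on $p$ and on any exponent $q$ that appears.

Regard $Y=Y_N$ as acting on $\ell^2(\Lambda;\C^2)$, $\Lambda=\{1,\dots,N\}$, with $2\times2$ blocks $Y(j,l)$. If $v(j,l)$ are deterministic scalars with $|v(j,l)|\le\bar v(j-l)$, then Lemma~\ref{lem:nck} gives
\begin{equation}\label{eq:schur}
\big\|((v(j,l)Y(j,l)))\big\|_q\lesssim\Big(\sum_d\kappa(d)^2\bar v(d)^2\Big)^{1/2},\qquad q<\infty.
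\end{equation}
Put $G=(Y-z)^{-1}$, $R=\eta G$ and $R'=\delta(Y-\zeta)^{-1}$, so that $\|R\|\le1$. For $y\ge\eta$ we have $\mu([\lambda-y,\lambda+y])\le2yM(\eta)$. Summing over dyadic intervals, we get
\[
\int\frac{y^q}{|x-\lambda-iy|^q}\,d\mu(x)\le C_q\,yM(\eta),\qquad q>1,\ y\ge\eta.
\]
Therefore, by Lemma~\ref{lem:model},
\begin{equation}\label{eq:R}
\|R\|_p\lesssim\ve^7,\qquad\|R\|_{p/2}\lesssim\ve^{14},\qquad\|R'\|_p\lesssim\ve^{7-5/p}\le\ve^{9/2}.
\end{equation}

\medskip\noindent\emph{Step 1: a local substitute for the spectral projection near $\lambda$.}
We use a quadratic partition of unity, as in IMS localisation. For $b\in\ell\Z$ let
\[
\Lambda_b=\Lambda\cap(b-\ell,b+\ell),\qquad\chi_b(j)=\cos\Big(\frac{\pi(j-b)}{2\ell}\Big)\mathbf 1_{(|j-b|<\ell)}.
\]
Since $\sum_b\chi_b^2=1$, the map $J\psi=(\chi_b\psi)_b$ is an isometry into $\bigoplus_b\ell^2(\Lambda_b;\C^2)$. Let $Y_b$ be the principal submatrix of $Y$ on $\Lambda_b$. With $I=[\lambda-\delta,\lambda+\delta]$, put
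\[
Y^\oplus=\bigoplus_bY_b,\qquad\Pi=\mathbf 1_I(Y^\oplus),\qquad P=J^*\Pi J=\sum_bP_b,\qquad P_b=\chi_b\mathbf 1_I(Y_b)\chi_b.
\]
Then $0\le P\le1$. We claim that
\begin{equation}\label{eq:P}
\tau(P)\lesssim\ve^9,\qquad\|(1-P)R\|_{p_1}+\|R(1-P)\|_{p_1}\lesssim\ve^9.
\end{equation}

The matrix $V=Y^\oplus J-JY$ has the block $(\chi_b(l)-\chi_b(j))Y(j,l)$ in row $(b,j)$ and column $l$. Split its rows according to the parity of $b/\ell$. Each part is of the form in \eqref{eq:schur}, with $\bar v(d)=2\min(1,|d|/\ell)$. Hence
\[
\|V\|_q\lesssim\ell^{-1/2}\le\delta\ve^2.
\]
The identity $\delta(Y^\oplus-\zeta)^{-1}J=JR'-(Y^\oplus-\zeta)^{-1}VR'$, H\"older's inequality and \eqref{eq:R} give
\begin{equation}\label{eq:local}
\|\delta(Y^\oplus-\zeta)^{-1}J\|_{p_1}\lesssim\ve^{9/2}.
\end{equation}
Since $\Pi\le2\delta^2|Y^\oplus-\zeta|^{-2}$, the bound on $\tau(P)$ follows.

Next, $(Y^\oplus-z)JR=VR+\eta J$, so
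\[
(1-P)R=J^*(1-\Pi)(Y^\oplus-z)^{-1}(VR+\eta J).
\]
For $x\notin I$ we have $|x-z|\ge\max(\delta,|x-\zeta|/\sqrt2)$. With \eqref{eq:local}, this gives
\[
\|(1-P)R\|_{p_1}\le\delta^{-1}\|VR\|_{p_1}+\sqrt2\,\eta\|(Y^\oplus-\zeta)^{-1}J\|_{p_1}\lesssim\ve^2\ve^7+\ve^5\ve^{9/2}.
\]
The same argument with $\bar z$ bounds $(1-P)R^*$, which is the adjoint of $R(1-P)$. This proves \eqref{eq:P}.

\medskip\noindent\emph{Step 2: long jumps.}
Let $|\theta|\le\theta_0$, and let $D_\theta$ multiply both coordinates at $j$ by $e^{ij\theta}$. All bounds below are uniform in $\theta$. The commutator $W=D_\theta Y-YD_\theta$ has blocks $(e^{ij\theta}-e^{il\theta})Y(j,l)$. Write $W=W_0+W_1$, where $W_0$ keeps the blocks with $|j-l|\le6\ell$. By \eqref{eq:schur},
\begin{equation}\label{eq:W}
\|W_0\|_q\lesssim\theta_0\sqrt\ell\lesssim\eta\ve,\qquad\|W_1\|_q\lesssim\sqrt{\theta_0}=\eta/\ve.
\end{equation}
We claim that
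\begin{equation}\label{eq:PWP}
\|PW_1P\|_2\lesssim\eta\ve^8.
\end{equation}

Since $P^2\le P$,
\[
\|PW_1P\|_2^2\le\tau(PW_1PW_1^*)=\frac1{2N}\sum_{b,c}\E\tr(P_bW_1P_cW_1^*).
\]
Only pairs with $|b-c|>4\ell$ contribute. The matrices $P_b$, $P_c$ and the $\Lambda_b\times\Lambda_c$ part of $W_1$ depend only on those $g_m$ with $m$ within distance $2\ell$ of $2b$, $2c$ and $b+c$ respectively. They are therefore independent, and we may replace $P_b$ and $P_c$ by their expectations.

These expectations are diagonal. Indeed, in the form \eqref{eq:model}, conjugation by $\diag(e^{i(\alpha+j\vartheta)})_j\oplus\diag(e^{-ij\vartheta})_j$ replaces $g_m$ by $e^{i(\alpha+m\vartheta)}g_m$, which preserves the joint law. So $\E P_b$ commutes with all these diagonal unitaries, and they separate the coordinates.

Every entry in the $\Lambda_b\times\Lambda_c$ part of $W_1$ has variance at most $C\min(\theta_0^2,|b-c|^{-2})$. Hence
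\[
\|PW_1P\|_2^2\le\frac CN\sum_{b\ne c}(\E\tr P_b)(\E\tr P_c)\min(\theta_0^2,|b-c|^{-2}).
\]
At most four non-empty $\Lambda_b$ are cut by the ends of $\Lambda$, and they contribute $o(1)$. For all other non-empty $\Lambda_b$, the number $t=\E\tr P_b$ depends on neither $b$ nor $N$. Moreover $\tau(P)\to t/(2\ell)$, so $t/\ell\lesssim\ve^9$. Since $\sum_{k\ne0}\min(\theta_0^2,(k\ell)^{-2})\le4\theta_0/\ell$, we obtain
\[
\|PW_1P\|_2^2\le C\theta_0(t/\ell)^2+o(1)\lesssim\eta^2\ve^{16},
\]
which is \eqref{eq:PWP}.

\medskip\noindent\emph{Step 3: the range of the resolvent.}
Decompose
\[
RWR=RW_0R+R(1-P)W_1R+RPW_1(1-P)R+RPW_1PR.
\]
By H\"older's inequality and \eqref{eq:R}, \eqref{eq:P}, \eqref{eq:W}, \eqref{eq:PWP}, each of the four terms has $\|\cdot\|_2\lesssim\eta\ve^8$. Put $G_\theta=D_\theta GD_\theta^*$. Then $G_\theta-G=-GWGD_\theta^*$, so $\|G_\theta-G\|_2\lesssim\ve^8/\eta$. Also $\|Y\|_q\lesssim1$ and $\|G_\theta\|_p=\|G\|_p\lesssim\ve^7/\eta$. One more use of H\"older's inequality gives
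\begin{equation}\label{eq:twist}
|\tau(G_{-\theta}YG_\theta)-\tau(GYG)|\lesssim\ve^{15}/\eta^2,\qquad|\theta|\le\theta_0.
\end{equation}

\medskip\noindent\emph{Step 4: dilation.}
Let $Y^{[m]}$ consist of the blocks of $Y$ with $j+l=m$. Multiplying out,
\[
\tr(G_{-\theta}YG_\theta)=\sum_{k\in\Lambda}\sum_{m\text{ odd}}e^{i\theta(m-2k)}\tr\big[(GY^{[m]}G)(k,k)\big].
\]
Write $g_m=u+iv$ and $\mathcal E_m=u\partial_u+v\partial_v$. Then $\mathcal E_mG=-GY^{[m]}G$. Gaussian integration by parts gives $\E[\mathcal E_mG]=2\E[(|g_m|^2-1)G]$. The average of $e^{i\theta d}$ over $|\theta|\le\theta_0$ is $w(d)=\sin(d\theta_0)/(d\theta_0)$. Hence
\[
\frac1{2\theta_0}\int_{-\theta_0}^{\theta_0}\tau(G_{-\theta}YG_\theta)\,d\theta=-\frac1N\sum_{k\in\Lambda}\E\big[\Gamma_k\tr G(k,k)\big],
\]
where $\Gamma_k=\sum_{m\text{ odd}}w(m-2k)(|g_m|^2-1)$. By Parseval, $\sum_dw(d)^2=\pi/\theta_0$. The Marcinkiewicz--Zygmund inequality therefore gives $(\E|\Gamma_k|^q)^{1/q}\lesssim\theta_0^{-1/2}=\ve/\eta$ for every finite $q$. Taking the diagonal of a matrix does not increase $\|\cdot\|_{p/2}$, and $p/2>1$. So, by H\"older's inequality and \eqref{eq:R}, the last average has modulus
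\[
\lesssim(\ve/\eta)\|G\|_{p/2}\lesssim\ve^{15}/\eta^2.
\]

Together with \eqref{eq:twist}, this gives $|\tau(GYG)|\lesssim\ve^{15}/\eta^2$. Now $GYG=G+zG^2$ and $|\tau(G)|\lesssim\ve^{14}/\eta\le\ve^{15}/\eta^2$. Since $\tau(G^2)\to S'(z)$, the lemma follows.
\end{proof}

\subsection{LSD of $n^{-1/2}\tH_n$}
Unlike the Reverse Circulants, the matrices $\tH_n$ are nested. Away from the origin, interlacing and the $\sqrt n$ scaling are then enough.

\begin{theorem}\label{thm:h}
Under (A1), (A2) or (A3), the LSD of $n^{-1/2}\tH_n$ is absolutely continuous, with density at most $2/|x|$.
\end{theorem}
\begin{proof}
Let $F$ be the distribution function of $\cL_{\tH}$. It is continuous by Lemma~\ref{lem:atoms}. Fix $0<u<v$ and let $m=\lfloor nu^2/v^2\rfloor$. The matrix $i\tH_m$ is a principal submatrix of $i\tH_n$. By Cauchy interlacing, it has no more eigenvalues in $(-\infty,u\sqrt n]$ than $i\tH_n$ has. Since $u\sqrt{n/m}\to v$, dividing by $n$ gives $(u/v)^2F(v)\le F(u)$. Therefore
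\[
F(v)-F(u)\le1-u^2/v^2\le2(v-u)/v.
\]
This proves the claim on $(0,\infty)$. The law is symmetric and has no atom at $0$, so the theorem follows.
\end{proof}

\begin{remark}
We do not know whether either density is bounded near $0$. There, Lemma~\ref{lem:det} only shows that $(-\eta,\eta)$ has mass $O(1/\log(1/\eta))$.
\end{remark}

\section{Tails and the spectral norm}
For a complex function $h\in L^2[0,2]$, let $\mathcal T_h$ be the operator on $L^2[0,1]$ with kernel $\sgn(y-x)h(x+y)$. Define
\begin{align*}
K_{\tH}&=\sup\{\|\mathcal T_h\|:\|h\|_{L^2[0,2]}\le1\},\\
K_{\tRC}&=\sup\{\|\mathcal T_h\|:h\text{ has period }1,\ \|h\|_{L^2[0,1]}\le1\}.
\end{align*}

\begin{theorem}\label{thm:tail}
Let $A$ be $\tH$ or $\tRC$, and assume (A1), (A2) or (A3). Then
\[
\lim_{k\to\infty}\Big(\frac{\beta_{2k}(\cL_A)}{k!}\Big)^{1/k}=K_A^2,\qquad\lim_{x\to\infty}\frac{\log\cL_A([x,\infty))}{x^2}=-\frac1{K_A^2},
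\]
and $\|A_n\|/\sqrt{n\log n}\to K_A$ in probability. Moreover,
\begin{equation}\label{eq:K}
\frac3{10}\le K_{\tH}^2\le\frac12,\qquad\frac{64}{15\pi^2}\le K_{\tRC}^2\le\frac12.
\end{equation}
\end{theorem}

The idea that the norm comes from a short window of large Fourier coefficients, and hence from a variational problem, is that of \citet{SV13}. Say that a sequence of random matrices $X_n$ \emph{has rate} $K$ if
\[
\frac{\|X_n\|}{\sqrt{\log n}}\to K\text{ in probability},\qquad\lim_{k\to\infty}\limsup_{n\to\infty}\Big|\sqrt{e/k}\,\|X_n\|_{2k}-K\Big|=0.
\]
For a mask $\phi$, let $K(\phi)$ be the supremum of the norms of the operators with kernel $\phi(x,y)h(x+y)$, over $h$ of period $1$ with $\|h\|_{L^2[0,1]}\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Kcont}
|K(\phi)-K(\phi')|^2\le\sup_x\int_0^1|\phi(x,y)-\phi'(x,y)|^2\,dy.
\end{equation}

\begin{lemma}\label{lem:rate}
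If $\phi$ is trigonometric, then $X_n(\phi)$ has rate $K(\phi)$.
\end{lemma}
\begin{proof}
Suppose that $c_{uv}=0$ unless $|u|,|v|\le r$. Put $C_m=\sum c_{uv}e_{m+u}e_{m+v}^T$, where the $e_j$ are coordinate vectors. By \eqref{eq:trig}, $X_n(\phi)$ has the same singular values as $Q=\sum_m\xi_mC_m$ on $\ell^2(\Z/n\Z)$. Expanding $h(x)=\sum\alpha_me^{2\pi imx}$ and using the basis $e^{i\pi(2j-1)x}$ of $L^2[0,1]$, we find in the same way that
\begin{equation}\label{eq:Kfourier}
K:=K(\phi)=\sup\Big\{\Big\|\sum_{m\in\Z}\alpha_mC_m\Big\|_{\ell^2(\Z)\to\ell^2(\Z)}:\sum|\alpha_m|^2\le1\Big\}.
\end{equation}

\emph{Lower bound.} Let $0<K'<K$. By \eqref{eq:Kfourier}, there are finitely supported unit vectors $\psi,\psi'$ with $\sum_m|\langle\psi,C_m\psi'\rangle|^2\ge K'^2$. For some $c>0$ and all large $n$, we can place at least $cn$ translates $(\psi_b,\psi_b')$ of this pair so that different pairs have disjoint supports and involve disjoint sets of indices $m\in(0,n/2)$. The variables $\langle\psi_b,Q\psi_b'\rangle$ are then i.i.d.\ complex Gaussians of variance at least $K'^2$. Their largest modulus is at least $(K'-o(1))\sqrt{\log n}$ with probability tending to one. Also
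\[
\|Q\|_{2k}^{2k}\ge\frac1n\sum_b\E|\langle\psi_b,Q\psi_b'\rangle|^{2k}\ge cK'^{2k}k!.
\]

\emph{Upper bound.} Fix $\ell>2r$. Let $\Pi_b$ project onto the coordinates $b+1,\dots,b+\ell$, and put $\bar Q=\ell^{-1}\sum_{b\in\Z/n\Z}\Pi_bQ\Pi_b$. For large $n$, the matrix $Q-\bar Q$ corresponds to the mask with coefficients $c_{uv}|u-v|/\ell$, which is bounded by $C_\phi/\ell$. By Lemma~\ref{lem:nck},
\[
\|Q-\bar Q\|_{2k}\le C_\phi\sqrt k/\ell,\qquad\E\|Q-\bar Q\|\le C_\phi\sqrt{\log n}/\ell.
\]
The matrix $\bar Q$ is the compression of $\bigoplus_b\Pi_bQ\Pi_b$ by the isometry $\psi\mapsto\ell^{-1/2}(\Pi_b\psi)_b$. By \eqref{eq:Kfourier},
\[
\|\Pi_bQ\Pi_b\|\le K\rho_b,\qquad\rho_b^2=\sum_{m=b+1-r}^{b+\ell+r}|\xi_m|^2.
\]
For all but $O(\ell)$ values of $b$, the variable $\rho_b^2$ has the Gamma law of shape $d=\ell+2r$. The exceptional $\rho_b$ have moments bounded uniformly in $n$. A union bound gives $\|\bar Q\|\le(K+o(1))\sqrt{\log n}$ with probability tending to one. Also
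\[
\limsup_n\|\bar Q\|_{2k}^{2k}\le\ell K^{2k}\frac{(k+d-1)!}{(d-1)!}.
\]
Apply Stirling's formula, and let $\ell\to\infty$ last.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
\emph{The constants.} The kernel of $\mathcal T_h$ is antisymmetric, and in both suprema its $L^2$ norm is at most $1$. For unit vectors $f,g$, the antisymmetric part of $f(x)g(y)$ has squared norm $(1-|\langle f,g\rangle|^2)/2$. This gives both upper bounds in \eqref{eq:K}.

For $f=1$ and $g(y)=\sqrt{12}\,(y-1/2)$ we have
\[
\langle f,\mathcal T_hg\rangle=\frac{\sqrt3}2\int_0^2h(a)(1-|a-1|)^2\,da,
\]
whence $K_{\tH}^2\ge3/10$. For $h(x)=\sum\alpha_me^{2\pi imx}$, the kernel has coefficients $i\kappa(j-l)\alpha_{(j+l-1)/2}$ in the basis used for \eqref{eq:Kfourier}. Take $(\alpha_1,\alpha_2,\alpha_3)=(1,\sqrt3,-1)/\sqrt5$. The submatrix in rows $1,3$ and columns $2,4$ then has rank one and squared norm $64/(15\pi^2)$. This proves \eqref{eq:K}.

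\medskip\noindent\emph{Gaussian input.} For $\chi:[0,1]\to[0,1]$ put $\phi_\chi(x,y)=\chi(x)\sgn(y-x)\chi(y)$. Suppose first that $\chi$ is continuous with $\chi(0)=\chi(1)$. Approximate $\phi_\chi$ by the trigonometric mask $\phi'=\chi_1(x)\sigma_r(y-x)\chi_1(y)$, where $\chi_1$ is a trigonometric polynomial of period $1$ that is uniformly close to $\chi$. By \eqref{eq:riemann}, we can make the parameter $\sigma$ of Lemma~\ref{lem:nck} for $X_n(\phi_\chi-\phi')$ as small as we wish for all large $n$. Lemmas~\ref{lem:nck} and~\ref{lem:rate} and \eqref{eq:Kcont} now show that $X_n(\phi_\chi)$ has rate $K(\phi_\chi)$. Taking $\chi=1$, we find that $n^{-1/2}\tRC_n$ has rate $K_{\tRC}$.

For an interval $I\subset[0,1]$ of length $|I|\le1/2$, a change of scale gives $K(\phi_{\mathbf 1_I})=|I|^{1/2}K_{\tH}$. Take $I=(1/4,1/2]$. Apart from zero rows and columns, $X_{4n}(\phi_{\mathbf 1_I})$ is distributed as $(4n)^{-1/2}\tH_n$. Choose continuous functions $0\le\chi_-\le\mathbf 1_I\le\chi_+\le1$, with $\chi_-=1$ on a slightly smaller interval and $\chi_+$ supported in a slightly larger one. Multiplication by contractions does not increase singular values. So the singular values of $X_{4n}(\phi_{\mathbf 1_I})$ lie between those of $X_{4n}(\phi_{\chi_-})$ and $X_{4n}(\phi_{\chi_+})$. For the same reason, both constants $K(\phi_{\chi_\pm})$ tend to $K_{\tH}/2$ as the two intervals approach $I$. Hence $n^{-1/2}\tH_n$ has rate $K_{\tH}$.

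This proves the statement on moments, and the statement on norms for Gaussian input.

\medskip\noindent\emph{The tails.} Let $T=X^2/K_A^2$, where $X$ has law $\cL_A$. Then $\E T^k=k!\,e^{o(k)}$. Markov's inequality with $k=\lfloor t\rfloor$ gives $\PP(T>t)\le e^{-t+o(t)}$. Fix $0<\epsilon<1$. By this upper bound, the range $|t-k|>\epsilon k$ contributes at most $k!\,e^{-ck}$ to
\[
\E T^k=\int_0^\infty kt^{k-1}\PP(T>t)\,dt
\]
for large $k$, where $c=c(\epsilon)>0$. Consequently $((1+\epsilon)k)^k\,\PP(T>(1-\epsilon)k)\ge k!\,e^{o(k)}$, and
\[
\liminf_{t\to\infty}\frac{\log\PP(T>t)}t\ge-\frac{1+\log(1+\epsilon)}{1-\epsilon}.
\]
Let $\epsilon\to0$ and use the symmetry of $\cL_A$.

\medskip\noindent\emph{General input.} We apply Lindeberg's replacement method to a smoothed maximum, as in \citet{Chatterjee}. Write $iA_n=\sum_ax_aV_a$, with at most $2n$ Hermitian matrices $V_a$ of norm at most $1$. With $\beta=\log n$, put
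\[
\mathcal Z=\tr\exp(i\beta n^{-1/2}A_n),\qquad\Phi=\beta^{-1}\log\mathcal Z.
\]
As the spectrum is symmetric, $0\le\Phi-n^{-1/2}\|A_n\|\le1$. Duhamel's formula and H\"older's inequality for traces give $|\partial_a^k\mathcal Z|\le(\beta/\sqrt n)^k\mathcal Z$, where $\partial_a=\partial/\partial x_a$. Hence $|\partial_a^k\Phi|\le C\beta^{k-1}n^{-k/2}$ for $k=1,2,3$.

Let $\varphi$ be bounded, with three bounded derivatives, and suppose the third absolute moments of the input are uniformly bounded. By Taylor's formula, replacing the $x_a$ one at a time by Gaussians changes $\E\varphi(\Phi/\sqrt{\log n})$ by $O(n\cdot\beta^2n^{-3/2})=o(1)$ in total. This settles (A1) and (A3).

Under (A2), truncate and centre to write $x_a=cx_a'+x_a''$. Here $x'$ satisfies (A1), $|c-1|\le\epsilon$, and the $x_a''$ are independent and centred, with variance at most $\epsilon^2$. Symmetrise, and apply Lemma~\ref{lem:nck} conditionally on $x''$. This gives
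\[
\E\Big\|\sum_ax_a''V_a\Big\|\le C\sqrt{\log n}\;\E\Big(\sum_a(x_a'')^2\Big)^{1/2}\le C\epsilon\sqrt{n\log n}.
\]
Since $\epsilon$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}
The argument for Gaussian input also applies with $\sgn(y-x)$ replaced by the trigonometric mask $e^{i\pi(y-x)}$, which a diagonal unitary conjugation removes. Testing the resulting constant on $f=g=1$ gives $\lim_k(\beta_{2k}(\cL_H)/k!)^{1/k}\ge2/3$. Also $\beta_{2k}(\cL_{RC})=k!$. Hence
\[
\frac{\beta_{2k}(\cL_{\tH})}{\beta_{2k}(\cL_H)}\le\Big(\frac34+o(1)\Big)^k,\qquad\frac{\beta_{2k}(\cL_{\tRC})}{\beta_{2k}(\cL_{RC})}\le\Big(\frac12+o(1)\Big)^k.
\]
This quantifies the difference between the laws found by \citet{BM}. We have no closed form for $K_{\tH}$ or $K_{\tRC}$.
\end{remark}

\section{The modified symmetric matrices}
Let $\widehat T_n$ and $\widehat{SC}_n$ be obtained by multiplying the $(s,t)$ entries of $T_n$ and $SC_n$ by $\sgn(n+1-s-t)$. \citet[Section 5.2]{BM} showed that their LSDs exist and are universal under (A1), (A2) or (A3).

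\begin{theorem}
Under (A1), (A2) or (A3), the law $\cL_{\widehat T}$ is absolutely continuous with density at most $2/|x|$, and the law $\cL_{\widehat{SC}}$ has no atoms.
\end{theorem}
\begin{proof}
Take Gaussian input and $n=2N$ with $N$ even. Reversing the order of both rows and columns changes the sign of either matrix. So their ESDs are symmetric, and are determined by the singular values. Reversing only the columns of $\widehat{SC}_n$ gives the skew-symmetric matrix $((\sgn(t-s)\,y_{s+t-1}))$, where $y$ is the even sequence of period $n$ that agrees with $x$ on $\{0,\dots,N\}$.

Multiply $y_0$ and $y_N$ by $\sqrt2$. After scaling by $n^{-1/2}$, this changes the matrix by $o(1)$ in $\|\cdot\|_2$. The sequence $y$ is now distributed as $(x_a'+x_{-a}')/\sqrt2$, with $x'$ i.i.d.\ standard Gaussian on $\Z/n\Z$. Hence the Fourier coefficients of $(y_{a-1})_a$ are $\xi_m=e^{-2\pi im/n}\gamma_m$ for $0<m<N$, with independent real standard Gaussians $\gamma_m$.

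The approximation in Lemma~\ref{lem:model} used only that the input is real, and that it and its Fourier coefficients have bounded second moments. The proof of Lemma~\ref{lem:det} applies with $t=\gamma_k$. Hence $\cL_{\widehat{SC}}$ has no atoms.

For $\widehat T_n$, put $x_a^\pm=(x_a\pm x_{n-a})/\sqrt2$, $0\le a\le n$. The sequences $x^+$ and $x^-$ are independent, and $\sqrt2\,\widehat T_n(x)=\widehat T_n(x^+)+\widehat T_n(x^-)$. The first summand is distributed as $\widehat{SC}_n$, except that $y_N$ already has variance $2$. Reverse the columns, and let the second summand supply the matrix $D$ of Lemma~\ref{lem:det}, as in Lemma~\ref{lem:atoms}. It follows that $\cL_{\widehat T}$ has no atoms.

Finally, $\widehat T_m$ is the central principal submatrix of $\widehat T_n$ whenever $n-m$ is even and non-negative. The proof of Theorem~\ref{thm:h}, with $m$ and $n$ even, gives the density bound.
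\end{proof}

\begin{remark}
We have not proved that $\cL_{\widehat{SC}}$ is absolutely continuous. Step 2 of Lemma~\ref{lem:key} uses the rotation invariance of the $g_m$, which is lost in this case.
\end{remark}

\end{document}
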